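\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calq}{\mathcal{Q}}
\newcommand{\cnp}{\textbf{NP}}
\newcommand{\crp}{\textbf{RP}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Clustering via Exemplars for Fixed $k$:\\
Tight Approximation Ratios in General Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering is explained by exemplars if every point lies within distance
$\epsilon$ of an exemplar in its own cluster. Suppose $n$ points in a metric
space admit such a clustering with $k$ clusters, diameter $D$ and $N$
exemplars. An algorithm of Davidson et al.\ then finds one with diameter at
most $2(D+\epsilon)$ and $O(N\log n)$ exemplars. For every fixed $k\ge2$, we
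determine the best ratio to $D$ attainable in randomized polynomial time with
$O(N\log n)$ exemplars in general metrics, assuming \cnp{} $\ne$ \crp. It is
$2$ for $k\le4$ and $3$ for $k\ge5$. If a fixed number $k'\ge k$ of clusters
may be returned, the ratio falls from $3$ to $2$ exactly when $k'$ reaches the
Moon--Moser number $\mu(k)\approx3^{k/3}$, the largest number of maximal
cliques in a $k$-vertex graph. With $k$ clusters our algorithm achieves
diameter $2D+\epsilon$. Using a recent hardness result for graph coloring, we
show that this cannot be improved for any fixed $k\ge30$ and any fixed
$\epsilon<D$. All the lower bounds hold even if $n^{1-\delta}N$ exemplars are
allowed, for any fixed $\delta>0$.
\end{abstract}

\section{Introduction}

When data are clustered in a learned embedding, the coordinates are of little
help in saying what a cluster means. Davidson, Livanos, Gourru, Walker, Velcin
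and Ravi~\cite{DLG} proposed to display a few members of each cluster instead.
These \emph{exemplars} must cover the cluster: each member has to be within
distance $\epsilon$ of one of them. Their problem, Simultaneous Construction
of Clusters and Exemplars (SCCE), asks for $k$ clusters of small diameter and
few exemplars in total. Their algorithm returns diameter at most
$2(D^*+\epsilon)$ and $O(N^*\log n)$ exemplars, where $D^*$ and $N^*$ are the
optima of the two objectives taken separately.

The values $D^*$ and $N^*$ need not be attained by the same solution. As is
usual for problems with two objectives, we therefore compare an algorithm with
the solutions that exist. If some solution has diameter $D$ and $N$ exemplars,
how small a diameter can be found with $O(N\log n)$ exemplars? The guarantee
of~\cite{DLG} gives $2(D+\epsilon)$. The case $\epsilon\ge D$ is easy, so this
amounts to an approximation ratio of $4$. We know of no better published
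bound. The best lower bound we know of is the factor $2$ inherited from
clustering without exemplars when $k\ge3$~\cite{HS,Meg}.

We close this gap in general metrics for every fixed $k$. Small $k$ is the
natural setting for explanation, since a person has to inspect each cluster.

\head{Core Idea.}
A possible exemplar may be compatible with several clusters of the unknown
solution, and it is \cnp-hard to decide which of them it should serve. An
efficient algorithm must let it serve all of them. The set of clusters served
is a clique in a graph on $k$ vertices, and different maximal cliques may be
impossible to merge without making the diameter almost $3D$. The problem is
thus governed by the largest number $\mu(k)$ of maximal cliques in a
$k$-vertex graph. We have $\mu(k)=k$ for $k\le4$, whereas $\mu(5)=6$,
$\mu(6)=9$ and $\mu(10)=36$.

\head{Contributions.}
The following results concern general metrics and fixed integers
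$2\le k\le k'$. The input has a solution with $k$ clusters, diameter $D$ and
$N$ exemplars, and the algorithm may return $k'$ clusters.
\begin{enumerate}
\item If $k'<\mu(k)$ and $\epsilon<D$, it is \cnp-hard to obtain diameter less
than $D+2\epsilon$. If moreover $k'<\mu(\lfloor k/3\rfloor)$, the same holds
for $2D+\epsilon$; this part uses a 2026 theorem on graph
coloring~\cite{FMW}. Both bounds allow $n^{1-\delta}N$ exemplars
(Theorem~\ref{thm:lower}).

\item We give a randomized algorithm that runs in time $n^{O(k^2\log k)}$ and
uses at most $\lceil2N\ln n\rceil$ exemplars. It achieves diameter
$2D+\epsilon$ with $k$ clusters, and diameter $2D$ with $\mu(k)$ clusters
(Theorem~\ref{thm:upper}).

\item Consequently, unless \cnp{} $=$ \crp, the best ratio in randomized
polynomial time is $3$ when $k'<\mu(k)$ and $2$ when $k'\ge\mu(k)$. For
$k'=k\ge30$, the bound $2D+\epsilon$ is optimal for each fixed $\epsilon<D$
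(Theorem~\ref{thm:ratio}).
\end{enumerate}

\head{Organization.}
Section~\ref{sec:overview} sketches the arguments and Section~\ref{sec:def}
gives the definitions and the known results we use. Section~\ref{sec:results}
proves the lower bounds and then the matching upper bounds.
Sections~\ref{sec:related} and~\ref{sec:concl} cover earlier work and open
questions.

\section{Overview of Our Approach}\label{sec:overview}

\noindent\textbf{Why Five Clusters Are Harder Than Four.}
Split five cluster labels into the groups $\{1,2\}$ and $\{3,4,5\}$. For each
of the six pairs $\{i,j\}$ with one label from each group, we build a gadget
whose exemplars can be placed in cluster $i$ or in cluster $j$. Placing them
so that all the other points are covered encodes an \cnp-hard problem. When
that problem has no solution, some exemplar in each gadget has to share a
cluster with points of both labels. Among six gadgets and five clusters, two
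of these exemplars land in the same cluster. That cluster contains two labels
from one group, and our metric puts such points at distance at least
$D+2\epsilon$. For larger $k$ we use about $k/3$ groups, and need an exemplar
that serves one label from \emph{every} group. Rainbow coloring of hypergraphs
is the hard problem that forces this.

\head{Why Nothing Worse Can Happen.}
Our algorithm keeps a set $A_i$ of candidates for each unknown cluster $C_i$.
It calls a candidate \emph{typical} for $i$ if it is within distance $D$ of a
majority of every nonempty overlap $A_i\cap A_j$. Two majorities intersect, so
typical points of overlapping candidate sets are within $2D$ of each other.
We let an exemplar cover only points that are typical for a cluster in which
the exemplar is a candidate. If greedy covering stalls under this rule, most
uncovered points are not typical for their true cluster. Sampling one of them
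and guessing its cluster then halves an overlap, and this can happen only
$O(k^2\log n)$ times.

\section{Definitions}\label{sec:def}

\subsection{Basic Definitions}

Throughout, $(X,d)$ is a metric space with $n\ge2$ points, $\epsilon>0$, and
$[k]=\{1,\dots,k\}$. The \emph{diameter} of a set is the largest distance
between two of its points.

\head{Solutions.}
A \emph{solution} consists of a partition of $X$ into clusters and a set
$\cale\subseteq X$ of exemplars, such that every point is within distance
$\epsilon$ of an exemplar in its own cluster. It is a
\emph{$(k,D,N)$-solution} if it has at most $k$ clusters, each of diameter at
most $D$, and $|\cale|\le N$.

The formulation in~\cite{DLG} has exactly $k$ clusters, which makes little
difference. To create an extra cluster, take a cluster with at least two
points and detach a non-exemplar from it, or any point if all are exemplars.
This adds at most one exemplar and increases no diameter.

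\subsection{Additional Definitions}

\noindent\textbf{Moon--Moser Numbers.}
Put $\mu(0)=\mu(1)=1$, and for $k\ge2$ put
\[
\mu(k)=\begin{cases}
3^{k/3} & \text{if } k\equiv0\pmod3,\\
4\cdot3^{(k-4)/3} & \text{if } k\equiv1\pmod3,\\
2\cdot3^{(k-2)/3} & \text{if } k\equiv2\pmod3.
\end{cases}
\]
Thus $\mu(k)=k$ for $1\le k\le4$ and $\mu(k)>k$ for $k\ge5$. For $k\ge5$, the
formula exhibits a partition of $[k]$ into at least two groups whose sizes
have product $\mu(k)$. We call this the \emph{Moon--Moser partition} of $[k]$.

\begin{fact}[Moon and Moser~\cite{MM}]\label{fact:mm}
A graph on $k$ vertices has at most $\mu(k)$ maximal cliques.
\end{fact}

\noindent\textbf{Coloring Problems.}
A hypergraph is \emph{$r$-colorable} if its vertices can be given $r$ colors
with no monochromatic hyperedge. It is \emph{rainbow $r$-colorable} if they
can be given $r$ colors so that each hyperedge contains all $r$ colors.

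\begin{fact}[Guruswami and Lee~\cite{GL}; see also
{\cite[Section 1.1]{ABP}}]\label{fact:gl}
For every fixed $r\ge2$, it is \cnp-hard to distinguish $2r$-uniform
hypergraphs that are rainbow $r$-colorable from those that are not
$r$-colorable.
\end{fact}

\begin{fact}[Fei, Minzer and Wang~{\cite[Corollary 1.7]{FMW}}; see
also~\cite{OAI}]\label{fact:fmw}
For every fixed $c\ge3$, it is \cnp-hard to distinguish $3$-colorable graphs
from graphs that are not $c$-colorable.
\end{fact}

Fact~\ref{fact:fmw} comes from recent preprints. We use it only for the lower
bound $2D+\epsilon$, and for large $k$ an older theorem can replace it (see
the remark at the end of Section~\ref{sse:ratio}).

\subsection{Main Problem Formulation}

For fixed integers $2\le k\le k'$, the problem
$\mathrm{SCCE}(k,k')$ is the following.

\smallskip\noindent
\underline{\textsf{Given:}}~A metric space $(X,d)$ and values $\epsilon$, $D$
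and $N$ for which a $(k,D,N)$-solution exists.

\smallskip\noindent
\underline{\textsf{Requirement:}}~Find a solution with at most $k'$ clusters,
$O(N\log n)$ exemplars and small diameter.

\smallskip
An algorithm has \emph{ratio} $\alpha$ if, with probability at least $2/3$, it
finds such a solution with diameter at most $\alpha D$. Supplying $D$ and $N$
is only a convenience, since one can try all $O(n^3)$ relevant pairs. The
factor $\log n$ is needed whatever diameter is allowed. Indeed, with distances
in $\{1,2\}$, $\epsilon=1$ and $D=2$, choosing exemplars is the dominating set
problem, which is \cnp-hard to approximate within $c\log n$ for some
$c>0$~\cite{RS}.

\section{Complexity and Algorithmic Results}\label{sec:results}

\subsection{Lower Bounds for $\mathrm{SCCE}(k,k')$}

All three parts of the next theorem come from one construction.

\begin{theorem}\label{thm:lower}
Fix integers $2\le k\le k'$, rationals $0<\epsilon<D$, and $\delta\in(0,1)$.
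Let $\Delta$ be one of the following values:
\begin{enumerate}
\item[(i)] $\Delta=2\epsilon$;
\item[(ii)] $\Delta=D+2\epsilon$, provided that $k'<\mu(k)$;
\item[(iii)] $\Delta=2D+\epsilon$, provided that
$k'<\mu(\lfloor k/3\rfloor)$.
\end{enumerate}
Given an $n$-point metric space and an integer $N$, it is \cnp-hard to
distinguish between two cases.
\begin{description}
\item[Yes:] There is a $(k,D,N)$-solution.
\item[No:] Every solution with at most $k'$ clusters and at most
$n^{1-\delta}N$ exemplars has a cluster of diameter at least $\Delta$.
\end{description}
\end{theorem}

\noindent\textbf{The construction.}
We start from a hypergraph $H=(W,F)$, a loopless graph $G=(V,E)$, a positive
integer $M$, and a partition of a set $[s]$ of \emph{labels} into $r\ge2$
nonempty \emph{groups} $Z_1,\dots,Z_r$. A \emph{transversal} is a set that has
exactly one label from each group. Let $\calq$ be the set of transversals, so
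that $|\calq|=\prod_t|Z_t|$. For $Q\in\calq$, write $Q_t$ for the label of $Q$
in $Z_t$.

For each $Q\in\calq$ and $v\in V$, the \emph{gadget} $(Q,v)$ has the following
points.
\begin{itemize}
\item A \emph{hub} $(Q,v,w)$ for each $w\in W$. Its label set is $Q$.
\item A \emph{leaf} $(Q,v,e,j,m)$ for each $e\in F$, $j\in Q$ and $m\in[M]$.
Its label set is $\{j\}$.
\end{itemize}
We call $v$ the \emph{vertex} of these points. The set $X$ is the disjoint
union of the gadgets, and $N=|\calq||V||W|$ is the number of hubs.

Join two distinct points by a \emph{link} if their label sets intersect and
their vertices are equal or non-adjacent in $G$. The link between a hub
$(Q,v,w)$ and a leaf $(Q,v,e,j,m)$ of the same gadget with $w\in e$ is
\emph{short} and has length $\epsilon$. All other links are \emph{long} and
have length $D$. Let $d(x,y)$ be the minimum of $3D$ and the length of a
shortest path of links from $x$ to $y$. This is a metric. Since $\epsilon<D$,
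two distinct points are within distance $\epsilon$ if and only if a short link
joins them.

\begin{lemma}\label{lem:yes}
If $H$ is rainbow $r$-colorable and $G$ is $q$-colorable, then there is an
$(sq,D,N)$-solution.
\end{lemma}

\begin{proof}
Let $c:W\to[r]$ be a rainbow coloring and $\chi:V\to[q]$ a proper coloring.
Index the clusters by $[s]\times[q]$. Put the leaf $(Q,v,e,j,m)$ in cluster
$(j,\chi(v))$ and the hub $(Q,v,w)$ in cluster $(Q_{c(w)},\chi(v))$. Two
points of one cluster share a label, and their vertices have the same color.
They are therefore linked, so each cluster has diameter at most $D$.

Take the hubs as exemplars. Consider a leaf $(Q,v,e,j,m)$, where $j=Q_t$. Some
$w\in e$ has $c(w)=t$. The hub $(Q,v,w)$ is in the same cluster as this leaf
and is joined to it by a short link.
\end{proof}

\begin{lemma}\label{lem:dist}
Let $x$ and $y$ be leaves with different labels.
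\begin{enumerate}
\item[(a)] We have $d(x,y)\ge2\epsilon$.
\item[(b)] If the two labels lie in one group, then $d(x,y)\ge D+2\epsilon$.
\item[(c)] If the two labels lie in one group and the vertices of $x$ and $y$
are adjacent in $G$, then $d(x,y)\ge2D+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three bounds are below $3D$, so it suffices to bound the length of a path
from $x$ to $y$. The two points are not linked, and every link has length at
least $\epsilon$. This gives (a).

Suppose the labels lie in one group. No point carries both, so $x$ and $y$
have no common neighbor, and the path has at least three links. No transversal
contains both, so $x$ and $y$ are in different gadgets. Short links stay
inside a gadget, so at least one link is long. This gives (b).

Short links also preserve the vertex. Hence the ends of a path with at most
one long link have equal or non-adjacent vertices. In case (c), the path thus
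has at least three links, of which at least two are long.
\end{proof}

\begin{lemma}\label{lem:mixed}
Suppose $H$ is not $r$-colorable, and consider a solution with fewer than $M$
exemplars. For every gadget $(Q,v)$ there is a cluster $\phi(Q,v)$ that
contains, for each $j\in Q$, a leaf of this gadget with label $j$.
\end{lemma}

\begin{proof}
Suppose no cluster has this property for $(Q,v)$. Then for each $w\in W$ we
can choose $c(w)\in[r]$ such that the cluster of the hub $(Q,v,w)$ contains no
leaf of this gadget with label $Q_{c(w)}$. As $H$ is not $r$-colorable, there
are $e\in F$ and $t\in[r]$ with $c(w)=t$ for all $w\in e$.

One of the $M$ leaves $(Q,v,e,Q_t,m)$ is not an exemplar. Its cluster must
contain another point within distance $\epsilon$ of it, which can only be a
hub $(Q,v,w)$ with $w\in e$. This contradicts $c(w)=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
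In each part, $s$ and $r$ are constants and $H$ is supplied by
Fact~\ref{fact:gl}. Put
\[
b=|\calq||V|\bigl(|W|+r|F|\bigr)\qquad\text{and}\qquad
M=b^{\lceil2/\delta\rceil}.
\]
Then $N\le b$ and $n\le bM$, so the construction takes polynomial time. Also,
\[
n^{1-\delta}N\le b^{2-\delta}M^{1-\delta}<M .
\]
Hence, when $H$ is not $r$-colorable, Lemma~\ref{lem:mixed} applies to every
solution with at most $n^{1-\delta}N$ exemplars. In each No case below we fix
such a solution with at most $k'$ clusters.

\smallskip\noindent\underline{Part (i).}~
Take $s=r=2$, with groups $\{1\}$ and $\{2\}$, and let $G$ have a single
vertex $v$. Lemma~\ref{lem:yes} with $q=1$ gives the Yes case. In the No case,
$\phi(\{1,2\},v)$ contains leaves with both labels, and
Lemma~\ref{lem:dist}(a) applies.

\smallskip\noindent\underline{Part (ii).}~
Since $k\le k'<\mu(k)$, we have $k\ge5$. Take $s=k$ with the Moon--Moser
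partition, and let $G$ have a single vertex $v$. Again Lemma~\ref{lem:yes}
with $q=1$ gives the Yes case. In the No case, $|\calq|>k'$ implies that
$\phi(Q,v)=\phi(Q',v)$ for some $Q\ne Q'$. Choose $t$ with $Q_t\ne Q'_t$. This
cluster contains leaves with labels $Q_t$ and $Q'_t$, so its diameter is at
least $D+2\epsilon$ by Lemma~\ref{lem:dist}(b).

\smallskip\noindent\underline{Part (iii).}~
Take $s=\lfloor k/3\rfloor$ with the Moon--Moser partition; the hypothesis
$k\le k'<\mu(s)$ forces $s\ge5$. Obtain $H$ and $G$ by applying the reductions
of Fact~\ref{fact:gl} and Fact~\ref{fact:fmw} (with $c=k'$) to the same
Boolean formula. If it is satisfiable, Lemma~\ref{lem:yes} with $q=3$ gives
the Yes case, since $3s\le k$.

Otherwise $H$ is not $r$-colorable and $G$ is not $k'$-colorable. As
$|\calq|>k'$, for each $v\in V$ we can choose a cluster $\psi(v)$ that equals
$\phi(Q,v)$ for at least two transversals $Q$. The map $\psi$ is not a proper
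coloring, so $\psi(u)=\psi(v)$ for some edge $uv$ of $G$. Choose $Q$ with
$\phi(Q,u)=\psi(u)$. Of the two transversals available at $v$, choose
$Q'\ne Q$ with $\phi(Q',v)=\psi(v)$, and then choose $t$ with $Q_t\ne Q'_t$.
The cluster $\psi(u)$ contains a leaf with vertex $u$ and label $Q_t$, and a
leaf with vertex $v$ and label $Q'_t$. By Lemma~\ref{lem:dist}(c), its
diameter is at least $2D+\epsilon$.
\end{proof}

\subsection{An Approximation Algorithm for $\mathrm{SCCE}(k,k')$}

\noindent\textbf{Overview of the algorithm.}
The algorithm maintains \emph{candidate sets} $A_1,\dots,A_k\subseteq X$.
Write
\[
B(x)=\{y\in X:d(x,y)\le D\},\qquad A_{ij}=A_i\cap A_j,\qquad
L(x)=\{i\in[k]:x\in A_i\},
\]
where $i=j$ is allowed. A point $x$ is \emph{typical for $i$} if $x\in A_i$
and
\[
|B(x)\cap A_{ij}|>\tfrac12|A_{ij}|\qquad
\text{for every } j\in[k] \text{ with } A_{ij}\ne\emptyset .
\]
Let $T_i$ be the set of points typical for $i$. The points that $a\in X$ is
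permitted to cover are
\[
S(a)=\{y\in X: d(a,y)\le\epsilon \text{ and } y\in T_j
\text{ for some } j\in L(a)\}.
\]
Finally, let $\Gamma$ be the graph on $[k]$ in which distinct $i$ and $j$ are
adjacent when $A_{ij}\ne\emptyset$. Each $L(a)$ is a clique of $\Gamma$,
because $a\in A_{ij}$ for all $i,j\in L(a)$.

\head{Algorithm 1 (one trial).}
Set $A_1=\dots=A_k=X$ and $\tau=\binom{k+1}{2}(\lfloor\log_2n\rfloor+1)$.
Perform at most $\tau+1$ rounds of the following steps, and report failure if
none produces an output.
\begin{enumerate}
\item \textbf{Typical Set Construction.} Compute $T_i$, $L(a)$, $S(a)$ and
$\Gamma$ from the current candidate sets. If some point $x$ lies in no $T_i$,
go to Step~4 with that point.

\item \textbf{Exemplar Selection.} Set $R=X$ and $\cale=\emptyset$. While
$R\ne\emptyset$ and some $a\in X$ has $|S(a)\cap R|\ge|R|/(2N)$, add $a$ to
$\cale$ and remove $S(a)$ from $R$. If the loop ends with $R\ne\emptyset$,
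choose $x\in R$ uniformly at random and go to Step~4.

\item \textbf{Cluster Creation.} Assign each exemplar to itself, and each
other point $y$ to one $a\in\cale$ with $y\in S(a)$. For each $a\in\cale$,
choose an index $f(a)$ with $a\in T_{f(a)}$ and a maximal clique
$K(a)\supseteq L(a)$ of $\Gamma$. The \emph{first clustering} groups the
exemplars by $f(a)$, and the \emph{second clustering} groups them by $K(a)$.
In both, every point joins the exemplar to which it is assigned. Output
$\cale$ and the two clusterings, and stop.

\item \textbf{Refinement.} Choose $i\in[k]$ uniformly at random, replace $A_i$
by $A_i\cap B(x)$, and end the round.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $k\ge2$, and suppose that a $(k,D,N)$-solution exists. Then Algorithm~1
has the following properties.
\begin{enumerate}
\item[(i)] Any output has $|\cale|\le\lceil2N\ln n\rceil$, and each of its two
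clusterings forms a solution with $\cale$.
\item[(ii)] The first clustering has at most $k$ clusters, each of diameter at
most $2D+\epsilon$.
\item[(iii)] The second clustering has at most $\mu(k)$ clusters, each of
diameter at most $2D$.
\item[(iv)] A trial produces an output with probability at least
$(2k)^{-\tau}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the property of typical points on which both diameter bounds
rest:
\begin{equation}\label{eq:typical}
x\in T_i,\quad y\in T_j,\quad A_{ij}\ne\emptyset
\qquad\Longrightarrow\qquad d(x,y)\le2D .
\end{equation}
Indeed, $B(x)$ and $B(y)$ each contain more than half of $A_{ij}$, so they
share a point.

\smallskip\noindent\underline{Part (i).}~
Each exemplar chosen in Step~2 multiplies $|R|$ by at most
$1-1/(2N)<\mathrm{e}^{-1/(2N)}$. After $\lceil2N\ln n\rceil$ choices we would
have $|R|<1$, so no more are made. Step~3 is reached only when the sets
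$S(a)$, $a\in\cale$, cover $X$ and every point is typical for some index. Its
choices are therefore possible. Moreover $a\in S(a)$, since $a\in T_{f(a)}$
and $f(a)\in L(a)$. Thus every point assigned to $a$, including $a$ itself,
lies in $S(a)$. In particular it is within distance $\epsilon$ of $a$, and it
is in the cluster of $a$.

\smallskip
For the next two parts, let $y$ and $y'$ be points of one cluster, assigned to
exemplars $a$ and $a'$ (possibly equal). Choose $j\in L(a)$ and $j'\in L(a')$
with $y\in T_j$ and $y'\in T_{j'}$.

\smallskip\noindent\underline{Part (ii).}~
There are at most $k$ values of $f$. Let $i=f(a)=f(a')$. Both $i$ and $j$
belong to $L(a)$, so $A_{ij}\ne\emptyset$. Since $a'\in T_i$ and $y\in T_j$,
property~\eqref{eq:typical} gives $d(y,a')\le2D$. Hence
$d(y,y')\le d(y,a')+d(a',y')\le2D+\epsilon$.

\smallskip\noindent\underline{Part (iii).}~
Fact~\ref{fact:mm} bounds the number of clusters. Both $j$ and $j'$ belong to
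the clique $K(a)=K(a')$. If $j\ne j'$, this means that $A_{jj'}\ne\emptyset$.
If $j=j'$, then $y\in A_{jj'}$. In either case~\eqref{eq:typical} gives
$d(y,y')\le2D$.

\smallskip\noindent\underline{Part (iv).}~
Fix a $(k,D,N)$-solution with clusters $C_1,\dots,C_k$, some possibly empty,
and exemplar set $\cale^*$. Call the candidate sets \emph{correct} if
$C_i\subseteq A_i$ for all $i$. They are correct initially. Call a point
\emph{bad} if it lies in $C_i\setminus T_i$ for some $i$, and call a
refinement \emph{useful} if its point $x$ and index $i$ satisfy
$x\in C_i\setminus T_i$.

\smallskip\noindent
\emph{Claim 1. If the candidate sets are correct, a useful refinement keeps
them correct and shrinks some nonempty $A_{ij}$ to at most half its size.}

Since $x\in C_i$, we have $C_i\subseteq B(x)$, so correctness is preserved.
Since $x\in A_i\setminus T_i$, there is $j$ with $A_{ij}\ne\emptyset$ and
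$|B(x)\cap A_{ij}|\le\frac12|A_{ij}|$. The refinement replaces $A_{ij}$ by
$B(x)\cap A_{ij}$, also when $j=i$. This proves the claim.

\smallskip\noindent
\emph{Claim 2. If the candidate sets are correct and a round reaches Step~4,
its refinement is useful with probability at least $1/(2k)$.}

A point found in Step~1 lies in no $T_i$, so it is bad. Suppose instead that
Step~2 ends with $R\ne\emptyset$. Let $y\in R$ be a point that is not bad, say
$y\in C_j\cap T_j$. There is $a\in\cale^*\cap C_j$ with $d(a,y)\le\epsilon$.
Correctness gives $j\in L(a)$, so $y\in S(a)$. The points of $R$ that are not
bad are thus covered by at most $N$ sets $S(a)$. Each of these contains fewer
than $|R|/(2N)$ points of $R$, because the loop has ended. Hence more than
half of $R$ is bad. In both cases $x$ is bad with probability at least $1/2$,
and Step~4 then chooses the index of its cluster with probability $1/k$. This
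proves the claim.

\smallskip
There are $\binom{k+1}{2}$ sets $A_{ij}$ with $i\le j$, and none of them ever
grows. Each can be halved while nonempty at most $\lfloor\log_2n\rfloor+1$
times. By Claim~1, a trial cannot begin with $\tau+1$ useful refinements. By
Claim~2, if it begins with $\tau$ of them, the next round must produce an
output. Each earlier round, conditioned on all previous refinements being
useful, produces an output or a useful refinement with probability at least
$1/(2k)$. Part~(iv) follows.
\end{proof}

\noindent\textbf{Running time of Algorithm 1.}
A trial takes time polynomial in $n$ and $k$; the cliques $K(a)$ are found by
extending $L(a)$ greedily. Running $2(2k)^{\tau}$ independent trials yields an
output with probability at least $1-\mathrm{e}^{-2}>2/3$. Since
$\tau=O(k^2\log n)$, the total time is $n^{O(k^2\log k)}$. Trying every pair
$(x,i)$ in Step~4 gives a deterministic version that runs in time
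$n^{O(k^2\log n)}$ for $k\le n$.

\subsection{The Optimal Approximation Ratio}\label{sse:ratio}

\begin{theorem}\label{thm:ratio}
Fix integers $2\le k\le k'$ and $\delta\in(0,1)$. Let $\rho=3$ if $k'<\mu(k)$,
and $\rho=2$ otherwise.
\begin{enumerate}
\item[(i)] $\mathrm{SCCE}(k,k')$ has a randomized polynomial-time algorithm
with ratio $\rho$.
\item[(ii)] Unless \cnp{} $=$ \crp, no such algorithm for general metrics has
a constant ratio $\alpha<\rho$, even if it may use $n^{1-\delta}N$ exemplars.
\item[(iii)] Let $k'=k\ge30$, and fix rationals $0<\epsilon<D$. Diameter
$2D+\epsilon$ is achievable in randomized polynomial time. Unless \cnp{} $=$
\crp, no smaller diameter can be guaranteed in randomized polynomial time in
general metrics, even with $n^{1-\delta}N$ exemplars.
\end{enumerate}
In particular, when $k'=k$ we have $\rho=2$ for $k\le4$ and $\rho=3$ for
$k\ge5$.
\end{theorem}

\begin{proof}
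For Part~(i), if $k'\ge\mu(k)$ we return the second clustering of Algorithm~1.
If $k'<\mu(k)$ and $\epsilon<D$, we return the first, whose diameter is at
most $2D+\epsilon<3D$. There remains the case $\epsilon\ge D$. Here we take as
exemplars a maximal set of points at pairwise distance greater than $D$, as
in~\cite{HS}. Such a set has at most one point in each cluster of a
$(k,D,N)$-solution, so it has at most $\min(k,N)$ points. Assigning every
point to a nearest exemplar gives a $(k,2D,N)$-solution.

For Part~(ii), take $D=1$ and a rational $\epsilon<1$ so close to $1$ that
$2\epsilon>\alpha$ if $\rho=2$, or $1+2\epsilon>\alpha$ if $\rho=3$. Run the
supposed algorithm on the inputs of Theorem~\ref{thm:lower}(i) or~(ii),
respectively. Accept if it returns a $(k',\alpha D,n^{1-\delta}N)$-solution
within its time bound. This accepts Yes inputs with probability at least $2/3$
and never accepts No inputs, so \cnp{} $=$ \crp.

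For Part~(iii), the upper bound is Theorem~\ref{thm:upper}(ii). We have
$\mu(10)=36$, and $\mu(s+1)\ge\frac43\mu(s)$ for $s\ge10$. By induction,
$\mu(s)>3s+2$ for all $s\ge10$. Thus $k<\mu(\lfloor k/3\rfloor)$ for all
$k\ge30$, and the argument of Part~(ii) applies to
Theorem~\ref{thm:lower}(iii).
\end{proof}

\noindent\textbf{Remark:}
Parts~(i) and~(ii) do not use Fact~\ref{fact:fmw}, and Part~(iii) does not
need it when $k$ is sufficiently large. Huang~\cite{Hua} proved that, for all
large constants $q$, it is \cnp-hard to distinguish $q$-colorable graphs from
graphs that need $2^{\Omega(q^{1/3})}$ colors. Take $q=\lceil\sqrt k\rceil$
and $s=\lfloor k/q\rfloor$. For large $k$, both this number of colors and
$\mu(s)$ exceed $k$. The proof of Theorem~\ref{thm:lower}(iii) then works for
$k'=k$ with $q$ in place of $3$.

\section{Related Work}\label{sec:related}

\noindent\textbf{Explanation and Clustering.}
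The closest work is that of Davidson et al.~\cite{DLG}. The problem is theirs,
as is the scheme of choosing exemplars by greedy covering and letting the
other points follow them. Their algorithm takes $O(n^2)$ time for every $k$,
and its guarantee is in terms of $D^*$, which can be smaller than $D$.
Theorem~\ref{thm:upper} therefore does not replace theirs, and one may run
both. Our lower bounds on the ratio also hold against $D^*$ and $N^*$, since
$D^*\le D$ and $N^*\le N$. Work on explanation by threshold trees~\cite{DFMR}
imposes a different constraint, on the shape of the clusters.

\head{Comparison to Diameter Clustering and Constrained Variants.}
Without exemplars, ratio $2$ is achievable for every $k$~\cite{Gon,HS}. It is
optimal in general metrics for every fixed $k\ge3$~\cite{Meg}, while $k=2$ can
be solved exactly; see Fleischmann et al.~\cite{FKKPZ}, who study $\ell_1$ and
$\ell_2$. Goyal and Jaiswal~\cite{GJ} obtain ratio $2$ for many constrained
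$k$-center problems when $k$ is a parameter. Their method needs an efficient
way to assign points once the centers are known. In our construction, it is
the assignment of exemplars that is hard. Connected clustering~\cite{DEL} is
another variant in which a point depends on other members of its cluster.

\head{Sources of the Techniques.}
Guessing the cluster of a selected or sampled point is a standard device for
fixed $k$~\cite{BHI,KSS}. Halving a candidate set with a low-degree member of
a hidden clique goes back to the clique versus stable set protocol of
Yannakakis~\cite{Yan}, and also appears in algorithms for list
partitions~\cite{FHKM}. Our long links follow the usual encoding of graph
coloring as diameter clustering. The last step of
Theorem~\ref{thm:lower}(iii) is the known argument that the tensor product of
$G$ with the complete graph $K_m$ has chromatic number $\min(m,\chi(G))$;
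see~\cite{BEL} for colorings of products. To our knowledge, the majority rule
for overlaps, the reduction from rainbow coloring and the resulting threshold
$\mu(k)$ are new.

\section{Future Work and Conclusions}\label{sec:concl}

For fixed $k$ in general metrics, and assuming \cnp{} $\ne$ \crp, the best
randomized approximation ratio for clustering via exemplars is $2$ with two to
four clusters and $3$ with five or more. Extra clusters do not improve the
ratio until there are $\mu(k)$ of them, and no constant number of clusters
takes it below $2$.

Several questions remain. Algorithm~1 is randomized and is not meant to be
practical. We do not know whether its guarantees can be obtained in
deterministic polynomial time, or in time $g(k)\,n^{O(1)}$. When
$\mu(\lfloor k/3\rfloor)\le k'<\mu(k)$, our bounds $D+2\epsilon$ and
$2D+\epsilon$ meet as $\epsilon$ approaches $D$. This settles the ratio, but
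not the best diameter at each value of $\epsilon/D$. Finally, our hard inputs
embed isometrically in $\ell_\infty$, as all finite metrics do, but we make no
claim that the lower bounds hold for Euclidean data.

\begin{thebibliography}{99}\small

\bibitem{ABP} P.~Austrin, A.~Bhangale, A.~Potukuchi: Improved
inapproximability of rainbow coloring. arXiv:1810.02784 (2018).

\bibitem{BHI} M.~B\u{a}doiu, S.~Har-Peled, P.~Indyk: Approximate clustering
via core-sets. In: Proc.\ STOC (2002).

\bibitem{BEL} S.~A. Burr, P.~Erd\H{o}s, L.~Lov\'asz: On graphs of Ramsey type.
Ars Combinatoria 1 (1976).

\bibitem{DFMR} S.~Dasgupta, N.~Frost, M.~Moshkovitz, C.~Rashtchian:
Explainable $k$-means and $k$-medians clustering. In: Proc.\ ICML (2020).

\bibitem{DLG} I.~Davidson, M.~Livanos, A.~Gourru, P.~Walker, J.~Velcin,
S.~S. Ravi: Explainable clustering via exemplars: complexity and efficient
approximation algorithms. arXiv:2209.09670 (2022).

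\bibitem{DEL} L.~Drexler, J.~Eube, K.~Luo, D.~Reineccius, H.~R\"oglin,
M.~Schmidt, J.~Wargalla: Connected $k$-center and $k$-diameter clustering.
arXiv:2211.02176 (2022).

\bibitem{FHKM} T.~Feder, P.~Hell, S.~Klein, R.~Motwani: List partitions. SIAM
J.\ Discrete Math.\ 16 (2003).

\bibitem{FMW} Y.~Fei, D.~Minzer, S.~Wang: On the hardness of 4-to-1 games with
perfect completeness. arXiv:2610.12378 (2026).

\bibitem{FKKPZ} H.~Fleischmann, K.~Karlov, Karthik C.~S., A.~Padaki,
S.~Zharkov: Inapproximability of maximum diameter clustering for few clusters.
arXiv:2312.02097 (2023).

\bibitem{Gon} T.~F. Gonzalez: Clustering to minimize the maximum intercluster
distance. Theoret.\ Comput.\ Sci.\ 38 (1985).

\bibitem{GJ} D.~Goyal, R.~Jaiswal: Tight FPT approximation for constrained
$k$-center and $k$-supplier. arXiv:2110.14242 (2021).

\bibitem{GL} V.~Guruswami, E.~Lee: Strong inapproximability results on
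balanced rainbow-colorable hypergraphs. In: Proc.\ SODA (2015); ECCC TR14-043.

\bibitem{HS} D.~S. Hochbaum, D.~B. Shmoys: A unified approach to approximation
algorithms for bottleneck problems. J.\ ACM 33 (1986).

\bibitem{Hua} S.~Huang: Improved hardness of approximating chromatic number.
In: Proc.\ APPROX (2013); arXiv:1301.5216.

\bibitem{KSS} A.~Kumar, Y.~Sabharwal, S.~Sen: Linear-time approximation
schemes for clustering problems in any dimensions. J.\ ACM 57 (2010).

\bibitem{Meg} N.~Megiddo: On the complexity of some geometric problems in
unbounded dimension. J.\ Symbolic Comput.\ 10 (1990).

\bibitem{MM} J.~W. Moon, L.~Moser: On cliques in graphs. Israel J.\ Math.\ 3
(1965).

\bibitem{OAI} OpenAI: Hardness of finding large independent sets in
three-colorable graphs. Preprint, github.com/openai/math (2026).

\bibitem{RS} R.~Raz, S.~Safra: A sub-constant error-probability low-degree
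test, and a sub-constant error-probability PCP characterization of NP. In:
Proc.\ STOC (1997).

\bibitem{Yan} M.~Yannakakis: Expressing combinatorial optimization problems by
linear programs. J.\ Comput.\ System Sci.\ 43 (1991).

\end{thebibliography}
\end{document}
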